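# Which Geometries Admit a Basic Inequality? Progress on Least Squares Forces a Bregman Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

A basic inequality bounds the loss of an iterate, relative to a reference point, by the decrease in a proximity function between the two. The known examples use a Bregman divergence. We ask whether any other proximity function can serve when the algorithm is unrestricted. We first show that a continuous proximity function with a basic inequality is exactly a Bregman divergence. Our main result keeps only a qualitative consequence of the inequality: in least squares with one observation, every non-optimal point can be moved closer to all solutions at once. In dimension at least three, a continuous proximity function with compact balls has this property if and only if it ranks points as the Bregman divergence of a Legendre function does. No differentiability, convexity or symmetry is assumed, and the statement fails in the plane. As applications, first-order update rules that make such progress are mirror descent, non-Euclidean steepest descent makes it in no such proximity function, and the best possible comparison with a given norm is attained by preconditioned gradient descent.

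## 1 Introduction

This paper determines the scope of *basic inequalities*, proposed by Paik, Zhou and Tibshirani (2025) as a common framework for implicit regularization. For a convex loss $f$, iterates $\theta_t$ and total elapsed time $\tau$, these take the form

$$f(\theta_T)-f(z)\le \frac1\tau\Big(D(z,\theta_0)-D(z,\theta_T)\Big)\quad\text{for every reference point } z. \tag{1}$$

Paik et al. prove (1) for gradient descent, mirror descent, proximal gradient descent and NoLips. Each proof begins by choosing a way to measure proximity, and each choice is a Bregman divergence. Yet many uses of (1) need little more than the interpretation of $D$ as a distance. It is therefore natural to ask:

*For which functions $D$ does some algorithm satisfy a basic inequality?*

One might hope to pair sign descent or greedy coordinate descent with a suitable $D$, or to design an algorithm for a $D$ that is comparable to $\|z-\theta\|_1^2$ with dimension-free constants.

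The exact form of (1) is restrictive, and an impossibility result for it alone would leave many variants open. We could insert constants, use a nonlinear clock, or admit only reference points that are better than the iterate. These variants share one consequence, a strict form of the monotonicity in Corollaries 1(c) and 2(c) of Paik et al.: a step brings the iterate closer to every solution. We call this *progress*, and show that it already determines the geometry.

**Summary of Contributions.** All results use only least squares losses with one observation as test cases.

- We show that a basic inequality forces $D$ to be a Bregman divergence, and the algorithm to be mirror descent to first order (Section 2).
- Our main theorem shows that, for $d\ge3$, progress alone forces $D(z,\cdot)$ to be an increasing function of $D_\phi(z,\cdot)$, for a single Legendre function $\phi$ (Section 3). The function $D$ need only be a continuous proximity function with compact balls. The dimension threshold is sharp.
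- We give two applications.
  - Training dynamics (Section 4). First-order rules that make progress on $\mathbb R^d$ are exactly mirror descent with adaptive step sizes. Steepest descent in a non-Euclidean norm is excluded under every step size rule.
  - Training envelopes (Section 5). Among all $D$ admitting progress, the best ratio of upper to lower comparison constants with a squared norm is the squared Banach–Mazur distance from that norm to the Euclidean norm.

**Related Work.** Fejér (1922) observed that a point outside a closed convex set in the Euclidean plane can be moved closer to all points of the set. Properties of this kind characterize inner product norms among all norms in dimension at least three (Kakutani, 1939; James, 1947; Phelps, 1958). Those results concern $D(z,\theta)=\|z-\theta\|$. Bregman divergences also have Fejér's property, and a large convergence theory rests on it (Bauschke et al., 2003). Our main theorem is a converse among general proximity functions.

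Characterizations of Bregman divergences usually start from a numerical identity or a prescribed form. The closest in optimization is due to Alvarez et al. (2004). They show that, for a smooth Riemannian metric, all vector fields $\theta\mapsto\theta-z$ are gradients exactly when the metric is Hessian, and the potentials are then Bregman divergences. Theorem 1 extends this phenomenon to arbitrary algorithms and nonsmooth $D$. Its proof borrows from the characterization of losses whose expectation is minimized at the mean (Savage, 1971; Banerjee et al., 2005). Csiszár (1991) derives separable Bregman divergences from axioms on projection rules, including locality in the coordinates. In contrast, the hypothesis of Theorem 2 never adds or subtracts values of $D$.

The last part of our proof passes from flat bisectors to an affine representation. Arguments of this type are known for power diagrams (Aurenhammer, 1987) and in decision theory (Gilboa and Schmeidler, 2003), where flatness, or convexity of the preference regions, is assumed. Our main task is to derive flatness from progress.

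## 2 Basic inequalities force a Bregman divergence

**Definitions and notations.** Throughout, $\Omega\subseteq\mathbb R^d$ is nonempty, open and convex. The simplex is covered by taking its relative interior in its affine hull. We write $[x,y]$ and $(x,y)$ for closed and open segments, and $\mathrm{Dist}_A$ for Euclidean distance to a set $A$. A *flat* is an affine subspace. For a differentiable, strictly convex $\phi:\Omega\to\mathbb R$, let

$$D_\phi(z,\theta):=\phi(z)-\phi(\theta)-\langle\nabla\phi(\theta),z-\theta\rangle .$$

Such a $\phi$ is of *Legendre type* if $\|\nabla\phi(x_k)\|_2\to\infty$ whenever $x_k$ converges to a point of $\partial\Omega$. We often use that $z\mapsto D_\phi(z,x)-D_\phi(z,y)$ is affine, with gradient $\nabla\phi(y)-\nabla\phi(x)$.

A *one-observation loss* is $f(\theta)=\frac12(\langle a,\theta\rangle-c)^2$ with $a\ne0$. Its solution set is a hyperplane.

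**Assumption As1** (Proximity function). *The function $D:\Omega\times\Omega\to[0,\infty)$ is continuous and $D(z,z)=0$. If $z_k\to z\in\Omega$ and $D(z_k,\theta_k)\to0$, then $\theta_k\to z$.*

In particular, $D(z,\theta)>0$ for $\theta\ne z$.

**Definition 1.** *$D$ admits a basic inequality if, for every one-observation loss $f$ and $\theta\in\Omega$, there are arbitrarily small $\eta>0$ for which some $\theta^+\in\Omega$ satisfies*

$$f(\theta^+)-f(z)\le\frac1\eta\Big(D(z,\theta)-D(z,\theta^+)\Big)\quad\text{for all }z\in\Omega. \tag{2}$$

Nothing is assumed about how $\theta^+$ is computed or how it depends on $(f,\theta,\eta)$.

**Theorem 1** (Characterization of basic inequalities). *Let $d\ge1$. Under Assumption As1, $D$ admits a basic inequality if and only if $D=D_\phi$ for a differentiable, strictly convex $\phi$. In that case, if $f$ is convex, differentiable and bounded below, any points $\theta^+$ satisfying (2) obey*

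$$\nabla\phi(\theta^+)=\nabla\phi(\theta)-\eta\nabla f(\theta)+o(\eta)\quad\text{as }\eta\to0.$$

*Proof of Theorem 1.* Suppose $D=D_\phi$. For small $\eta$, the minimizer $\theta^+$ of $\eta f+D_\phi(\cdot,\theta)$ over a small closed ball around $\theta$ is interior. Stationarity and convexity give

$$D_\phi(z,\theta)-D_\phi(z,\theta^+)=D_\phi(\theta^+,\theta)+\eta\langle\nabla f(\theta^+),\theta^+-z\rangle\ge D_\phi(\theta^+,\theta)+\eta\big(f(\theta^+)-f(z)\big), \tag{3}$$

which implies (2). The remaining claims take four steps.

*Step 1: Bounding the change in $D$ from above.* Fix $\theta\in\Omega$ and $g\ne0$. Apply (2) to $f_k(z)=\frac1{2k}(\langle g,z-\theta\rangle+k)^2$ with some $\eta_k\le k^{-2}$, and call the resulting point $\theta_k$. Taking $z=\theta$ gives $D(\theta,\theta_k)\le\eta_kk/2\to0$, so $\theta_k\to\theta$. Hence $f_k(z)-f_k(\theta_k)\to\langle g,z-\theta\rangle$, and

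$$\limsup_k\Delta_k(z)\le\langle g,z-\theta\rangle,\quad\text{where}\quad\Delta_k(z):=\frac{D(z,\theta_k)-D(z,\theta)}{\eta_k}. \tag{4}$$

*Step 2: Matching the bound from below.* Fix $z\in\Omega$ and a closed ball $Q\subset\Omega$ centered at $\theta$. For small $t>0$, put $z_t=\theta-t(z-\theta)$ and $F=D(z_t,\cdot)+tD(z,\cdot)$. As $t\to0$, $F$ converges uniformly on $Q$ to $D(\theta,\cdot)$. We may therefore fix $t$ so that $F$ attains its minimum over $Q$ at an interior point $y$.

If $y\ne\theta$, Step 1 at the point $y$ with the vector $y-\theta$ gives a sequence tending to $y$ along which the difference quotients of $F$ have limit superior at most $-(1+t)\|y-\theta\|_2^2<0$. This is impossible, so $y=\theta$. Thus $\Delta_k(z_t)+t\Delta_k(z)\ge0$ for large $k$. Using (4) at both $z_t$ and $z$, we obtain

$$\lim_k\Delta_k(z)=\langle g,z-\theta\rangle. \tag{5}$$

*Step 3: Identifying $D$.* Fix $z_1,z_2\in\Omega$ and let $J=D(z_1,\cdot)+D(z_2,\cdot)-2D(\frac{z_1+z_2}2,\cdot)$. By (5), $J(\theta_k)-J(\theta)=o(\eta_k)$ along every sequence from Step 1.

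Given $y\in\Omega$, the set $C=\{\theta:D(y,\theta)\le c\}$ is a compact neighborhood of $y$ for small $c>0$. For $\kappa\in\mathbb R$, let $\theta$ minimize $D(y,\cdot)+\kappa J$ over $C$. If $\theta\ne y$, the sequence with $g=\theta-y$ eventually lies in $C$ and lowers this objective. So $y$ is the minimizer, and $\kappa(J(y)-J(\theta))\le c$ for all $\theta\in C$ and all $\kappa$. Hence $J$ is locally constant, and therefore constant.

Fix $\theta_0$ and set $\phi=D(\cdot,\theta_0)$. Each function $\ell_\theta=D(\cdot,\theta)-\phi$ is continuous and preserves midpoints, so it is affine. Lemma A1 now gives $D=D_\phi$.

*Step 4: Identifying the algorithm.* Taking $z=\theta$ in (2) gives $D(\theta,\theta^+)\le\eta(f(\theta)-\inf f)$, so $\theta^+\to\theta$. Let $u=(\nabla\phi(\theta)-\nabla\phi(\theta^+))/\eta$. The right side of (2) is affine in $z$, has gradient $-u$, and is nonpositive at $\theta$. Therefore $f(\theta^+)+\langle u,z-\theta\rangle\le f(z)$. Take $z=\theta\pm tv$, let $\eta\to0$, and then let $t\to0$. This shows $\langle u,v\rangle\to\langle\nabla f(\theta),v\rangle$ for every $v$. □

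## 3 Progress forces a Bregman ordering

We now discard the loss values, the elapsed time, and all reference points other than solutions.

**Definition 2.** *$D$ admits progress if, for every hyperplane $H$ meeting $\Omega$ and every $\theta\in\Omega\setminus H$, some $\theta^+\in\Omega$ satisfies*

$$D(s,\theta^+)<D(s,\theta)\quad\text{for all }s\in H\cap\Omega. \tag{6}$$

The point $\theta^+$ may be the next iterate, a later iterate, or the limit of any algorithm applied to a one-observation loss.

**Assumption As2** (Compact balls). *For all $z,\theta\in\Omega$, the set $B(z,\theta):=\{y\in\Omega:D(z,y)\le D(z,\theta)\}$ is compact.*

Assumptions As1 and As2 hold for every norm on $\mathbb R^d$. They also hold for the Bregman divergence of a strongly convex Legendre function (see Bauschke and Borwein, 1997, Theorem 3.8), including KL divergence on the simplex.

**Theorem 2** (Characterization of progress). *Let $d\ge3$. Under Assumptions As1 and As2, $D$ admits progress if and only if there is a function $\phi$ of Legendre type on $\Omega$ such that*

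$$D(z,x)\le D(z,y)\iff D_\phi(z,x)\le D_\phi(z,y)\qquad\text{for all }z,x,y\in\Omega. \tag{7}$$

*The function $\phi$ is unique up to a positive factor and an additive affine function.*

Equivalently, $D(z,\theta)=\Psi_z(D_\phi(z,\theta))$ for strictly increasing functions $\Psi_z$. This freedom is unavoidable, because such transformations preserve (6).

We say that $z$ *prefers* $x$ to $y$ if $D(z,x)<D(z,y)$. It *weakly prefers* $x$ if the weak inequality holds, and it *ties* $x$ and $y$ if equality holds. The next three propositions assume As1, As2 and progress. Their proofs are in Appendix B.

**Proposition 1** (Rotation about an axis). *Let $\Lambda\subset A$ be flats, where $\Lambda$ meets $\Omega$ and has codimension two in $A$. Let $P_\omega$ denote the points of $A\setminus\Lambda$ with polar angle $\omega$ around $\Lambda$. For any $x\in P_0\cap\Omega$ and $\beta\in(0,\pi)$, there is $x'\in P_\beta\cap\Omega$ such that:*

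*(a) every point of $\Lambda\cap\Omega$ ties $x$ and $x'$;*

*(b) for $\gamma\in[\beta-\pi,0]$, every point of $P_\gamma\cap\Omega$ weakly prefers $x$ to $x'$.*

Part (a) turns the inequalities (6) into equalities. To prove it, we push $x$ around the axis with a slowly turning hyperplane. The point gets closer to everything ahead of it and farther from everything behind it, and the axis lies in the closure of both regions. When $d\ge3$ the axis can be a line, which yields the following.

**Proposition 2** (Ties form a hyperplane). *Let $d\ge3$. For distinct $x,y\in\Omega$, there is a unique affine function $b_{xy}$ with unit gradient whose sign at each $z\in\Omega$ is the sign of $D(z,x)-D(z,y)$. It depends continuously on $(x,y)$.*

A *score* on $X\subseteq\Omega$ is a family of affine functions $(\ell_x)_{x\in X}$ such that $\ell_x-\ell_y$ is a positive multiple of $b_{xy}$ for all distinct $x,y\in X$. Two scores are *equivalent* if $\ell'_x=c\,\ell_x+\ell$ for one constant $c>0$ and one affine function $\ell$.

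**Proposition 3** (Local scores). *Let $d\ge3$. Every point of $\Omega$ has a neighborhood with a score that is continuous in $x$. Any two scores on the same nonempty open set are equivalent.*

*Proof of Theorem 2.* Suppose (7) holds. Apply (3) to a one-observation loss with solution set $H$, taking $z\in H\cap\Omega$. Since $\nabla f(\theta)\ne0$, we have $\theta^+\ne\theta$, so the right side of (3) is positive. This gives (6). The converse takes four steps.

*Step 1: Gluing the local scores.* Let $U$ be a neighborhood from Proposition 3. Every score on a nonempty open subset of $U$ is equivalent to the restriction of the score on $U$, and so extends uniquely to $U$. The germs of scores therefore form a covering space of $\Omega$. Since $\Omega$ is simply connected, there is a continuous family $(\ell_x)_{x\in\Omega}$ that is a score near each point.

*Step 2: Constructing the potential.* Let $\phi(z)=-\ell_z(z)$. Every point prefers itself to every other point. Hence, on a small ball around any point, $\phi(z)+\ell_x(z)\ge0$, with equality only when $z=x$. Lemma A1 shows that $\phi$ is differentiable and locally strictly convex, with tangent plane $-\ell_x$ at $x$. So $\phi$ is strictly convex on $\Omega$, and

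$$D_\phi(z,x)=\phi(z)+\ell_x(z)\quad\text{for all }z,x\in\Omega.$$

Thus each point has a neighborhood such that (7) holds for all $x,y$ in it and all $z\in\Omega$.

*Step 3: Comparing distant points.* Fix $x\ne z$, and let $\Sigma=\{y:D(z,y)=D(z,x)\}$. By As2 and Lemma B2(a), $\Sigma$ is compact and meets each ray from $z$ exactly once. Radial projection is then a homeomorphism from $\Sigma$ to the unit sphere, so $\Sigma$ is connected.

By Step 2, $D_\phi(z,\cdot)$ is locally constant on $\Sigma$, hence constant. To check (7) for $x,y\ne z$, we may therefore move them within their level sets onto one ray from $z$. Both functions strictly increase along that ray, which proves (7). The cases $x=z$ and $y=z$ are immediate.

*Step 4: Boundary behavior and uniqueness.* Suppose $x_k\to x_\infty\in\partial\Omega$ with $\nabla\phi(x_k)$ bounded, and fix $x\in\Omega$. The affine functions $u_k=D_\phi(\cdot,x_k)-D_\phi(\cdot,x)$ have bounded gradients. Also $u_k(x_k)=-D_\phi(x_k,x)\le-c<0$ for large $k$, because $D_\phi(\cdot,x)$ is nonnegative, convex and vanishes only at $x$.

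A point $z\in\Omega$ close enough to $x_\infty$ thus has $u_k(z)<0$ for all large $k$. Then $x_k\in B(z,x)$, contradicting As2. So $\phi$ is of Legendre type.

Finally, any $\phi$ satisfying (7) defines a score $D_\phi(\cdot,x)-\phi$ on $\Omega$. Uniqueness follows from Proposition 3. □

### 3.1 Notable example: hyperbolic distance

Let $\Omega$ be the unit ball and $D$ the hyperbolic distance in the Klein model. For $\phi(z)=-\sqrt{1-\|z\|_2^2}$, direct calculation gives

$$\cosh D(z,\theta)=\frac{1-\langle z,\theta\rangle}{\sqrt{1-\|z\|_2^2}\,\sqrt{1-\|\theta\|_2^2}}=1+\frac{D_\phi(z,\theta)}{\sqrt{1-\|z\|_2^2}}.$$

So this non-Euclidean metric admits progress, with a transformation $\Psi_z$ that depends on $z$.

### 3.2 Notable example: the plane

Theorem 2 fails for $d=2$, for the same reason as the classical theorems on norms. Let $N$ be a smooth, strictly convex norm on $\mathbb R^2$, and let $D(z,\theta)=\frac12N(\theta-z)^2$.

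Given a line $H$ with direction $u$, choose $v\ne0$ orthogonal to $\nabla N(u)$. Since $\langle\nabla N(u),u\rangle>0$, the line $\theta+\mathbb Rv$ meets $H$ at a point $\theta^+$. For $s\in H$, write $\theta^+-s=cu$ and $\theta-s=cu+tv$, where $t\ne0$. Strict convexity and the choice of $v$ give $N(cu+tv)>N(cu)$. Hence $D$ admits progress.

The proof of Corollary 3 below shows, in any dimension, that (7) would force $N$ to come from an inner product. The $\ell_4$ norm is therefore a counterexample.

## 4 Application: Training dynamics

In this section, $\Omega=\mathbb R^d$, $d\ge3$, and $D$ satisfies As1 and As2. Theorem 2 then restricts the algorithm as well as the proximity function.

**Corollary 1** (Progress implies mirror descent).

*(a) (Limit of updates.) Suppose $D$ admits progress, and let $\phi$ be as in Theorem 2. Let $S$ be a nonempty flat, and suppose $D(s,\theta')\le D(s,\theta_0)$ for all $s\in S$. Then $\nabla\phi(\theta')-\nabla\phi(\theta_0)$ is orthogonal to $S$. If also $\theta'\in S$, then*

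$$\theta'=\operatorname*{arg\,min}_{s\in S}D_\phi(s,\theta_0).$$

*(b) (First-order rules.) Fix $L>0$ and any map $\mathcal A:\mathbb R^d\times\mathbb R^d\to\mathbb R^d$. Suppose $D(s,\mathcal A(\theta,\nabla f(\theta)))<D(s,\theta)$ whenever $f$ is convex and $L$-smooth, $s$ minimizes $f$, and $\theta$ does not. Then there are a Legendre function $\phi$ and step sizes $\eta(\theta,g)>0$ such that*

$$\nabla\phi(\mathcal A(\theta,g))=\nabla\phi(\theta)-\eta(\theta,g)\,g\quad\text{for all }\theta\text{ and all }g\ne0.$$

*Proof of Corollary 1.* (a). By (7), the affine function $u=D_\phi(\cdot,\theta')-D_\phi(\cdot,\theta_0)$ is nonpositive on $S$, so it is constant there. Its gradient is therefore orthogonal to $S$. Also, $D_\phi(\cdot,\theta_0)$ and $D_\phi(\cdot,\theta')$ have the same minimizers over $S$, which gives the second claim.

(b). The losses $\frac L2\mathrm{Dist}_H^2$ show that $D$ admits progress. Given $\theta$ and $g\ne0$, take $H=\{z:\langle g,z-\theta\rangle=-\|g\|_2^2/L\}$, so that the gradient of this loss at $\theta$ is $g$. The affine function $D_\phi(\cdot,\mathcal A(\theta,g))-D_\phi(\cdot,\theta)$ is negative on $H$ and positive at $\theta$. Its gradient is thus a positive multiple of $g$. □

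Part (a) applies to generalized linear models, whose solution sets are flats when nonempty. Any algorithm that converges to a solution, and ends no farther in $D$ from any solution than it began, selects the Bregman projection. This is the solution selected by mirror descent (Gunasekar et al., 2018; Paik et al., 2025, Corollary 4). The algorithm may use memory or higher derivatives.

We next consider steepest descent in a norm $\|\cdot\|$:

$$\theta^+=\theta-\eta v,\qquad v\in\operatorname*{arg\,max}_{\|w\|\le1}\langle\nabla f(\theta),w\rangle,\qquad\eta>0. \tag{8}$$

The $\ell_\infty$, $\ell_1$ and spectral norms give sign descent, greedy coordinate descent and spectral descent.

**Corollary 2** (Steepest descent). *Suppose that, for every one-observation loss and every non-optimal $\theta$, some step of the form (8) satisfies (6). Then $\|\cdot\|$ comes from an inner product.*

*Proof of Corollary 2.* The hypothesis implies progress, so Theorem 2 supplies $\phi$. Let $g\ne0$ be a point of differentiability of the dual norm $\|\cdot\|_*$. The steepest direction for every positive multiple of $g$ is then $v=\nabla\|g\|_*$. Fix $e\perp g$.

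Apply the hypothesis to the hyperplanes $\{z:\langle g,z-\theta\rangle=-r\}$ with $r\downarrow0$. They contain points $s_r\to\theta$, so (6) and As1 imply that the step sizes $\eta_r>0$ tend to zero. By Corollary 1(a),

$$\langle e,\nabla\phi(\theta-\eta_rv)\rangle=\langle e,\nabla\phi(\theta)\rangle.$$

This holds at every $\theta$. So the continuous function $q(t)=\langle e,\nabla\phi(\theta-tv)\rangle$ repeats its value at each $t$ at points arbitrarily close to the right of $t$. For $t_0<t_1$, the largest $t\in[t_0,t_1]$ with $q(t)=q(t_0)$ must then be $t_1$. Hence $q$ is constant.

This property is preserved by mollification. The positive definite matrix $M$ of Lemma C1 therefore satisfies $e^\top Mv=0$ for all $e\perp g$. So $\nabla\|g\|_*$ is parallel to $M^{-1}g$ for almost every $g$.

The ratio $\|g\|_*/\sqrt{g^\top M^{-1}g}$ is locally Lipschitz away from zero. Its gradient is almost everywhere parallel to $M^{-1}g$, and it is orthogonal to $g$ by homogeneity. The gradient thus vanishes almost everywhere, and the ratio is constant. □

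**Comparison with existing literature.** Richtárik and Qian (2026) give examples in which gradient steps based on a general norm increase the distance to the solution, measured in that norm or in the Euclidean norm. They note that such examples do not exclude other Lyapunov functions. For unconstrained steepest descent, Corollary 2 excludes every strict Lyapunov function $D(s,\theta)$ that satisfies As1 and As2 and does not depend on the loss. This holds even if the step size is chosen with full knowledge of the loss.

## 5 Application: Training envelopes

Corollary 2(a) of Paik et al. compares mirror descent with a squared-norm penalty. The ratio of the two penalty levels in that comparison is $2(1+G/\alpha)$, where $\alpha$ and $G$ compare $D_\phi$ with the squared norm. We show that no other proximity function improves these constants, if they are to hold for an open set of initializations.

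Let $\delta(\|\cdot\|)$ be the Banach–Mazur distance to the Euclidean norm. It is the least $\delta$ such that $\|v\|^2\le v^\top Mv\le\delta^2\|v\|^2$ for some positive definite $M$ and all $v$.

**Corollary 3** (Optimal comparison constants). *Let $d\ge3$, and let $D$ satisfy As1 and As2 and admit progress. Suppose, for $0<\alpha\le G$, that*

$$\frac\alpha2\|z-\theta\|^2\le D(z,\theta)\le\frac G2\|z-\theta\|^2$$

*for all $z,\theta$ in some nonempty open subset of $\Omega$. Then $G/\alpha\ge\delta(\|\cdot\|)^2$. On $\mathbb R^d$, equality is attained by a quadratic $D$, that is, by gradient descent with a constant preconditioner.*

For the $\ell_p$ norm, the bound is $d^{|2/p-1|}$. In particular, it is $d$ for $\ell_1$ and $\ell_\infty$.

*Proof of Corollary 3.* Let $\kappa=\sqrt{G/\alpha}$ and $\|v\|=\|w\|=1$. Fix $z_0$ in the open set. For $z$ near $z_0$ and small $t>0$,

$$D(z,z+tv)\le Gt^2/2\le D(z,z+\kappa tw).$$

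By (7), $D_\phi(z,z+tv)\le D_\phi(z,z+\kappa tw)$. This inequality is linear in $\phi$. Averaging over $z$ gives the same inequality at $z_0$ for the mollified function of Lemma C1. Dividing by $t^2$ and letting $t\to0$ yields $v^\top Mv\le\kappa^2w^\top Mw$. Hence $\delta(\|\cdot\|)\le\kappa$.

For equality, take $D(z,\theta)=\frac12(z-\theta)^\top M(z-\theta)$ with an optimal $M$ in the definition of $\delta$. □

## 6 Discussion

Bregman divergences are the only proximity functions with a basic inequality. In dimension at least three, they remain the only ones, up to increasing transformations, when we ask merely for progress on least squares and assume compact balls. An analysis of other algorithms must give up one of these hypotheses. For example, it could let $D$ depend on the loss or on the history, or allow the distance to some solutions to grow.

Our results concern the existence of such certificates, and do not give lower bounds on statistical risk. Two cases are also left open. The proof of Theorem 2 uses both the strict inequality in (6) and compact balls, and we have not determined how far these can be relaxed. We have also not classified the planar proximity functions that admit progress.

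## A Regarding Section 2: Complement for Theorem 1

**Lemma A1** (Supporting planes). *Let $U$ be open and convex, let $\phi:U\to\mathbb R$, and let $(\ell_x)_{x\in U}$ be a continuous family of affine functions. Suppose $\phi(z)+\ell_x(z)\ge0$ on $U\times U$, with equality exactly when $z=x$. Then $\phi$ is strictly convex and differentiable, and $\phi(z)+\ell_x(z)=D_\phi(z,x)$.*

*Proof.* At each $x$, the affine function $-\ell_x$ supports $\phi$ and touches it only at $x$. This gives strict convexity. Since $(\ell_x-\ell_z)(x)\le0$,

$$0\le\phi(z)+\ell_x(z)=(\ell_x-\ell_z)(z)\le\langle\nabla\ell_x-\nabla\ell_z,z-x\rangle=o(\|z-x\|_2).$$

So $\phi$ is differentiable at $x$, with tangent plane $-\ell_x$. □

## B Regarding Section 3: Complements for Theorem 2

Throughout this appendix, $d\ge2$, and $D$ satisfies As1 and As2 and admits progress. All points at which $D$ is evaluated lie in $\Omega$.

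### B.1 Lemmas on flats and lines

**Lemma B1** (Feet). *Let $A$ be a flat meeting $\Omega$, and let $x\in\Omega\setminus A$. There is $y\in A\cap\Omega$ that every point of $A\cap\Omega$ prefers to $x$. We call any such $y$ a foot of $x$ on $A$.*

*If the points $x_k$ lie in a compact subset of $\Omega$, $\mathrm{Dist}_{A_k}(x_k)\to0$, and $y_k$ is a foot of $x_k$ on $A_k$, then $\|y_k-x_k\|_2\to0$.*

*Proof.* Apply (6) to a hyperplane that contains $A$ and misses $x$, obtaining $y_0$. The set $C=\bigcap_{z\in A\cap\Omega}B(z,y_0)$ is nonempty and compact. Fix $z_0\in A\cap\Omega$, and let $y$ minimize $D(z_0,\cdot)$ over $C$. If $y\notin A$, another application of (6) gives a point of $C$ with a smaller value. So $y\in A$, and $y$ is a foot.

For the second claim, pass to a subsequence with $x_k\to x\in\Omega$, and choose $s_k\in A_k$ with $s_k\to x$. Then $D(s_k,y_k)<D(s_k,x_k)\to0$, so $y_k\to x$ by As1. □

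**Lemma B2** (Order along lines).

*(a) The function $D(z,\cdot)$ strictly increases along every ray from $z$.*

*(b) If $x\in[z,z']$ and $y\ne x$, then at least one of $z,z'$ prefers $x$ to $y$.*

*Proof.* (a). Let $\Lambda$ be a line through $z$. We first show that no $x\ne z$ is a local minimizer of $D(z,\cdot)$ on $\Lambda$. Choose lines $\Lambda_k\ne\Lambda$ through $z$ with $\mathrm{Dist}_{\Lambda_k}(x)\to0$, and let $y_k$ be a foot of $x$ on $\Lambda_k$. Then $y_k\to x$, so $y_k\notin\Lambda$ for large $k$. Let $w_k$ be a foot of $y_k$ on $\Lambda$. We have $w_k\to x$ and $D(z,w_k)<D(z,y_k)<D(z,x)$, as required.

Now suppose $x\in(z,y)$ and $D(z,y)\le D(z,x)$. By As2, $D(z,\cdot)$ attains its minimum over the part of the ray from $x$ onward. Because of $y$, it does so at some point other than $x$. That point is a local minimizer on the line, a contradiction.

(b). We may assume $x\in(z,z')$. Suppose both endpoints weakly prefer $y$. If $y$ is off their line, replace it by a foot on that line. Both endpoints prefer the foot to $x$, so it differs from $x$. Now $x$ lies strictly between $y$ and one of the endpoints, contradicting (a). □

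**Lemma B3** (Small steps). *Let $A$ be a flat, and let $h_k$ be affine functions on $A$ converging to a nonconstant $h$. Let $x_k\to x$ and $z_k\to z$ in $A\cap\Omega$, with $h_k(x_k)<0$ and $h(x)=0$. Let $y_k$ be a foot of $x_k$ on $\{h_k=0\}$. For all large $k$:*

*(a) if $h(z)<0$, then $z_k$ prefers $x_k$ to $y_k$;*

*(b) if $h(z)>0$, then $z_k$ prefers $y_k$ to $x_k$.*

*Proof.* (a). Put

$$t_k=\frac{-h_k(x_k)}{h_k(x_k)-h_k(z_k)},\qquad z_k'=x_k+t_k(x_k-z_k).$$

Then $h_k(z_k')=0$ and $t_k\to0$. For large $k$, we have $t_k>0$ and $z_k'\in\Omega$, so $z_k'$ prefers $y_k$. Since $x_k\in[z_k,z_k']$, Lemma B2(b) shows that $z_k$ prefers $x_k$.

(b). By Lemma B1, $y_k\to x$. For a fixed small $t>0$, the points $w_k=y_k+t(y_k-z_k)$ converge to a point of $A\cap\Omega$ at which $h$ equals $-th(z)<0$. By (a), $w_k$ prefers $x_k$ for large $k$. Since $y_k\in[z_k,w_k]$, Lemma B2(b) shows that $z_k$ prefers $y_k$. □

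### B.2 Proof of Proposition 1

For $z\in A$ at distance $r$ from $\Lambda$ and with polar angle $\gamma$, let $h_\omega(z)=r\sin(\gamma-\omega)$. This function is affine on $A$, with zero set $P_\omega\cup\Lambda\cup P_{\omega+\pi}$.

*Step 1: Turning in small steps.* For $N\ge2$, let $\omega_k=k\beta/N$ and $x_0=x$. While $k<N$ and $x_k\in P_{\omega_k}$, let $x_{k+1}$ be a foot of $x_k$ on $\{h_{\omega_{k+1}}=0\}$. Denote the last point constructed by $x^{(N)}$.

Fix $z_0\in\Lambda\cap\Omega$. Each step lowers $D(z_0,\cdot)$, so all points lie in the compact set $B(z_0,x)$. Moreover,

$$h_{\omega_{k+1}}(x_k)=-\mathrm{Dist}_\Lambda(x_k)\sin(\beta/N)$$

is negative and tends to zero uniformly in $k$. By Lemma B1, the step lengths tend to zero uniformly.

Either $x^{(N)}\in P_\beta$, or the last step went from $P_{\omega_k}$ to $\Lambda\cup P_{\omega_{k+1}+\pi}$. In the second case, $\mathrm{Dist}_\Lambda(x^{(N)})$ is at most the length of that step. Along a subsequence, therefore, $x^{(N)}$ converges to some $x'\in(P_\beta\cup\Lambda)\cap\Omega$.

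*Step 2: Comparing the endpoints.* Fix $z\in P_\gamma\cap\Omega$ with $\gamma\in(\beta,\pi)$. Then $h_\omega(z)>0$ for every $\omega\in[0,\beta]$. For large $N$, every step lowers $D(z,\cdot)$. Otherwise, we could select offending steps with $N\to\infty$ whose starting points and angles converge, contradicting Lemma B3(b). Hence $D(z,x')\le D(z,x)$.

If instead $\gamma\in(\beta-\pi,0)$, then $h_\omega(z)<0$ for every $\omega\in[0,\beta]$. The same argument with Lemma B3(a) gives $D(z,x')\ge D(z,x)$.

*Step 3: Passing to the axis.* By continuity in $z$, each inequality extends to the closure of its wedge within $\Omega$. This proves (b). Both closures contain $\Lambda\cap\Omega$, which proves (a). Finally, $x'\notin\Lambda$, since otherwise (a) would give $D(x',x)=D(x',x')=0$. □

### B.3 Proof of Proposition 2

**Lemma B4** (Nested balls). *Let $m\in(z,y)$ and $x\ne y$. If $m$ weakly prefers $x$ to $y$, then $z$ prefers $x$ to $y$.*

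*Proof.* Let $\Lambda$ be the line through $z$ and $y$, and first suppose $x\notin\Lambda$.

We begin with the weak inequality. Apply Proposition 1 in the plane containing $\Lambda$ and $x$, with axis $\{m\}$. Place $x$ at angle $0$ and $y$ at angle $\beta$, so that $z$ is at angle $\beta-\pi$. We obtain $x'$ on the ray from $m$ through $y$ with $D(m,x')=D(m,x)\le D(m,y)$. By Lemma B2(a), $x'\in(m,y]$, and

$$D(z,x)\le D(z,x')\le D(z,y). \tag{9}$$

To get strictness, choose $z'\in\Omega$ with $x\in(z,z')$. The line through $m$ and $z'$ misses $x$ and meets $\Lambda$ only at $m$. Let $w$ be a foot of $x$ on it. Since $z'$ prefers $w$ to $x$, Lemma B2(b) gives $D(z,x)<D(z,w)$.

Also, $m$ prefers $w$ to $x$, hence to $y$. If $w\notin\Lambda$, applying (9) to $w$ gives $D(z,w)\le D(z,y)$. If $w=m$, the same bound follows from Lemma B2(a). So $D(z,x)<D(z,y)$.

Now suppose $x\in\Lambda$. By Lemma B2(a), $x$ cannot lie beyond $y$, and the claim holds if $x\in[z,y)$. In the remaining case, $z\in(x,m)$. Rotate $x$ about $m$ by $\pi/2$ in any plane containing $\Lambda$. Proposition 1 gives $x'\notin\Lambda$ with $D(m,x')=D(m,x)$ and $D(z,x)\le D(z,x')$. The first case applies to $x'$. □

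We now prove the proposition.

*Step 1: Locating two tied points.* Let $x\ne y$, and suppose distinct points $z_1,z_2$ both tie them. Every point of $\Omega$ on the open ray from $z_i$ through $x$ prefers $x$ to $y$. Between $z_i$ and $x$, this is the contrapositive of Lemma B4 with $x$ and $y$ exchanged. From $x$ onward, it is Lemma B2(b). Likewise, every point of $\Omega$ on the open ray from $z_i$ through $y$ prefers $y$.

Let $\Lambda$ be the line through $z_1$ and $z_2$. If $x$ were on $\Lambda$, one of the $z_i$ would lie on the open ray from the other through $x$, and so would prefer $x$. Thus $x\notin\Lambda$, and similarly $y\notin\Lambda$.

We claim that $x$ and $y$ do not lie in the same open half-plane bounded by $\Lambda$. Suppose they do, with $\mathrm{Dist}_\Lambda(x)\le\mathrm{Dist}_\Lambda(y)$. If $x$ is in the triangle $z_1z_2y$, the open ray from $z_1$ through $x$ meets $(z_2,y]$. Otherwise $x$ lies beyond one of the two sides through $y$. After exchanging $z_1$ and $z_2$ if necessary, $(z_1,x)$ then meets $(z_2,y]$. In both cases, the intersection point lies in $\Omega$ and prefers each of $x,y$ to the other. This proves the claim.

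*Step 2: Showing that the whole line ties.* Since $d\ge3$, some three-dimensional flat contains $\Lambda$, $x$ and $y$. At most two applications of Proposition 1, with axis $\Lambda$, carry $x$ to a point $x'$ in the open half-plane of $y$. Every point of $\Lambda\cap\Omega$ ties $x$ and $x'$. In particular, $z_1$ and $z_2$ tie $x'$ and $y$, so Step 1 forces $x'=y$. Hence every point of $\Lambda\cap\Omega$ ties $x$ and $y$.

*Step 3: Identifying the set of ties.* Let $E$ be the set of points that tie $x$ and $y$. It is nonempty by continuity along $[x,y]$, and convex by Step 2. Applying Step 2 to lines through a relative interior point of $E$ shows that $E=\Omega\cap\operatorname{aff}(E)$.

The complement $\Omega\setminus E$ is the disjoint union of two nonempty open sets, the points preferring $x$ and the points preferring $y$. A flat of codimension at least two does not disconnect $\Omega$. So $\operatorname{aff}(E)$ is a hyperplane, and these two sets are its two sides. This defines $b_{xy}$ uniquely.

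*Step 4: Continuity.* Let $(x_k,y_k)\to(x,y)$ with $x\ne y$. Each $b_{x_ky_k}$ has unit gradient and a zero in $[x_k,y_k]$, so the sequence is bounded. By continuity of $D$, any subsequential limit is nonnegative on $\Omega\cap\{b_{xy}>0\}$ and nonpositive on $\Omega\cap\{b_{xy}<0\}$. It therefore equals $b_{xy}$. □

### B.4 Proof of Proposition 3

We regard affine functions as elements of a $(d+1)$-dimensional vector space.

**Lemma B5** (Uniqueness of scores).

*(a) If $b_{xp}$ and $b_{xq}$ are linearly independent, then in any score, $\ell_x$ is the unique intersection point of the lines $\ell_p+\mathbb Rb_{xp}$ and $\ell_q+\mathbb Rb_{xq}$.*

*(b) If a score on $X$ is not contained in a line, then every score on $X$ is equivalent to it.*

*Proof.* Part (a) follows from the definition. For (b), fix distinct $p,q\in X$. The differences $\ell_p-\ell_q$ in both scores are positive multiples of $b_{pq}$, so we may normalize the second score to agree with the first at $p$ and $q$.

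By (a), the scores agree at each $x$ for which $\ell_x$ is off the line through $\ell_p$ and $\ell_q$. Fix one such $x$. For any remaining $y\ne p$, the functions $\ell_y,\ell_p,\ell_x$ are not collinear, so (a) gives agreement at $y$. □

**Lemma B6** (Scores on a simplex). *Let $x,p_1,\dots,p_m$ be distinct. Suppose the functions $b_i=b_{p_ix}$ have linearly independent gradients and a common zero in $\Omega$. Then $\{x,p_1,\dots,p_m\}$ has a score.*

*Proof.* The image of $\Omega$ under $(b_1,\dots,b_m)$ is a neighborhood of zero. By transitivity of ties, $b_{p_ip_j}$ vanishes on $\Omega\cap\{b_i=b_j=0\}$. Hence $b_{p_ip_j}=\lambda_{ij}b_i-\mu_{ij}b_j$ for some scalars $\lambda_{ij},\mu_{ij}$.

At a point $z$ with $b_i>0=b_j$, we have $D(z,p_i)>D(z,x)=D(z,p_j)$, so $\lambda_{ij}>0$. Similarly, $\mu_{ij}>0$.

Set $c_1=1$ and $c_j=\mu_{1j}/\lambda_{1j}$ for $j>1$. Choose a point of $\Omega$ at which all $c_jb_j$ equal the same small positive number. It ties $p_1$ with every $p_j$, and therefore ties every pair $p_i,p_j$. Thus $\lambda_{ij}/c_i=\mu_{ij}/c_j$. It follows that $\ell_x=0$ and $\ell_{p_i}=c_ib_i$ define a score. □

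We now construct a score near a given point of $\Omega$, which we take to be the origin.

*Step 1: Choosing reference points.* Let $\pi_1,\dots,\pi_d$ be the coordinate functions. By compactness of the unit sphere, there is $\varepsilon>0$ with the following property. Let $b_1,\dots,b_d$ be affine functions whose coefficients are within $\varepsilon$ of those of $\pi_1,\dots,\pi_d$. Then they have independent gradients and a common zero in $\Omega$. This remains true after replacing one $b_k$ by any affine $b$ with

$$\|\nabla b\|_2=1,\qquad|\partial_kb|\ge d^{-1/2},\qquad|b(0)|\le\varepsilon. \tag{10}$$

For small $r>0$, let $p_i$ be a foot of $0$ on $\{\pi_i=r\}$. The function $b_{0p_i}$ is negative at $0$ and positive on $\Omega\cap\{\pi_i=r\}$. As $r\to0$, any subsequential limit vanishes at $0$, is nonnegative on $\Omega\cap\{\pi_i=0\}$, and has a unit gradient with nonnegative $i$th entry. Hence $b_{0p_i}\to\pi_i$.

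Fix a small $r$. By the continuity in Proposition 2, there is an open ball $U\subset\Omega$ around $0$, of radius at most $\varepsilon$ and containing no $p_i$, such that $b_{xp_i}$ is within $\varepsilon$ of $\pi_i$ for all $x\in U$ and all $i$.

*Step 2: Defining the family.* For each $x\in U$, Lemma B6 gives a score on $\{x,p_1,\dots,p_d\}$. Its restriction to $\{p_1,\dots,p_d\}$ is not collinear, because $d\ge3$ and the differences $\ell_{p_i}-\ell_x$ are independent. By Lemma B5(b), we may normalize all these scores to agree on $\{p_1,\dots,p_d\}$. This defines $\ell_x$ for $x\in U$. Lemma B5(a), applied with $p_1$ and $p_2$, shows that $\ell_x$ is continuous in $x$.

*Step 3: Checking every pair.* Let $x\ne y$ in $U$. Since $b_{xy}$ has a zero in $[x,y]$, it satisfies (10) for some $k$. Since $d\ge3$, we can choose distinct $i,j\ne k$.

By Step 1 and Lemma B6, the set $\{x,y,p_i,p_j\}$ has a score $\ell'$. Normalize it to agree with $\ell$ at $p_i$ and $p_j$. Lemma B5(a) gives $\ell'_x=\ell_x$ and $\ell'_y=\ell_y$. So $\ell_x-\ell_y$ is a positive multiple of $b_{xy}$, and $\ell$ is a score on $U$.

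*Step 4: Uniqueness on open sets.* Take the origin in the given open set. By Lemma B1, the feet $p_1,p_2$ of Step 1 lie in that set for small $r$, and $b_{0p_1},b_{0p_2}$ are independent. No score on the set is therefore contained in a line, and Lemma B5(b) applies. □

## C Regarding Sections 4 and 5

**Lemma C1** (Mollified Hessian). *Let $\phi$ be differentiable and strictly convex near $z_0$. Let $\rho$ be a smooth probability density supported in a sufficiently small ball around zero. Then $M=\nabla^2(\phi*\rho)(z_0)$ is positive definite.*

*Proof.* Fix a Euclidean unit vector $v$. On each line parallel to $v$, the function $\langle v,\nabla\phi\rangle$ is strictly increasing, so its Stieltjes measure is positive on every interval. By integration by parts and Fubini's theorem, $v^\top Mv$ is obtained by integrating $\rho(z_0-\cdot)$ against this measure and then integrating over the lines. The inner integral is positive for every line meeting $\{\rho(z_0-\cdot)>0\}$. Hence $v^\top Mv>0$. □
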